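\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A secant proof of the complexity bound for zeroth-order optimisation on subsets of symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Maass, Manzie, Shames and Nakada, which bounds the error of projected random search for a non-smooth convex function of a symmetric matrix. Existing proofs follow Nesterov and Spokoiny: they convolve the cost with a Gaussian, differentiate the convolution, and identify its gradient with the mean of the oracle. We replace this analysis by one deterministic inequality, obtained from a single secant of a convex function of one variable. No smoothed cost, derivative or subgradient is used. The theorem is recovered in full, with a slightly smaller bias term. The same argument applies to block diagonal and to spherical search directions.
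\end{abstract}

\section{Introduction}
Random search is a standard way of minimising a cost that can be evaluated but not differentiated. Maass, Manzie, Shames and Nakada \cite{maass} use it to tune the symmetric weighting matrices of model predictive controllers (MPC). Their main result, \cite[Theorem 1]{maass}, bounds the expected error of the method for convex Lipschitz costs and arbitrary step sizes. The essential step in proving such a bound is to show that a random finite difference points, on average, away from the minimiser. Our interest is in a simpler way of taking this step.

Existing analyses fall into two groups. When the cost has a Lipschitz gradient, a Taylor expansion suffices, see e.g. \cite{duchi}. When it is non-smooth, it is replaced by a smoothed cost whose gradient is the mean of the oracle, a technique that the survey \cite{gasnikov22} traces to the 1970s. For Gaussian directions, Nesterov and Spokoiny \cite{nesspo} obtain the gradient formula by differentiating under the integral sign, and \cite{maass} transfers their argument to matrices. For spherical directions the formula comes from Stokes' theorem \cite{flaxman}, and the simplified analysis of Shamir \cite{shamir} takes it as an input. Later treatments such as \cite{nozawa} and \cite[Section 15.2]{gasnikov26} also proceed by smoothing. The argument of \cite{nesspo} is the closest earlier work and the simplest earlier proof known to us.

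We show that the smoothed cost is not needed. We split the search direction into its component along the line to the minimiser and an orthogonal remainder. With the remainder held fixed, the finite difference is, up to a term that averages out, the increment of a convex function of one variable. It is then enough to bound the intercept of the corresponding secant, which takes a few lines.

Several ingredients are borrowed. The averaged inequality that we prove is, up to its constant, \cite[Theorem 2]{nesspo}; our contribution is its proof. The second moment estimate and the final telescoping sum are those of \cite{nesspo,maass}, the latter being the usual stochastic subgradient recursion \cite{nemirovski}. Splitting a Gaussian vector and subtracting a baseline from a finite difference are standard devices, as is the use of secants to bound a convex function from its values, see e.g. \cite{agarwal}. In a related direction, Khan and Yuan \cite{khan} construct a subgradient of a bivariate convex function from four exact directional derivatives. We are not aware of an earlier use of the secant argument given here.

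Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound on the oracle that holds for every individual search direction (Lemma \ref{lem:secant}).
\item We deduce \cite[Theorem 1 and Corollary 1]{maass} from it, without using any result of \cite{maass} or \cite{nesspo}. The separate non-convex bound of \cite{maass} is not considered.
\item We show that the same proof handles every rotation-invariant law of directions with a finite fourth moment, so that the Gaussian and spherical cases need no separate gradient formulas.
\end{enumerate}

\emph{Organisation:} Section \ref{sec:setup} recalls the algorithm. Section \ref{sec:bounds} states the bounds and compares the proofs. Other search directions are treated in Section \ref{sec:application}, and Section \ref{sec:conclusion} concludes. The main proof is in Appendices \ref{app:technical} and \ref{app:proof}.

\emph{Notation:} The space $\Sym^n$ of real symmetric $n\times n$ matrices carries the Frobenius inner product $\inner{A,B}\triangleq\mathrm{Tr}\{AB\}$ and the associated norm $\norm{\cdot}$. Its dimension is $d\triangleq(n^2+n)/2$. Results of \cite{maass} are numbered as in the arXiv version.

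\section{Optimisation framework}\label{sec:setup}
The problem is
\begin{align}\label{eq:problem}
\min_{X\in\Q^n} f(X),
\end{align}
with $\Q^n\subset\Sym^n$ non-empty, closed and convex. Fix $X_0\in\Q^n$, a precision $\mu>0$ and step sizes $h_k>0$. The \emph{zeroth-order random matrix search} (ZO-RMS) algorithm of \cite{maass} computes
\begin{align}\label{eq:iterates}
X_{k+1}=\pi_{\Q^n}\{X_k-h_k\Or_\mu(X_k,U_k)\},\qquad
\Or_\mu(X,U)\triangleq\frac{f(X+\mu U)-f(X)}{\mu}\,U,
\end{align}
and returns a point $\hat X_N$ of least cost among $X_0,\dots,X_N$. Here $\pi_{\Q^n}$ is the nearest point map onto $\Q^n$, and $U_0,U_1,\dots$ are drawn independently from the following law.

\begin{defn}\label{def:GOE}
A random matrix $U\in\Sym^n$ follows the Gaussian orthogonal ensemble (GOE) if its entries $[U]_{ij}$, $i\le j$, are independent centred normal variables, with variance $1$ on the diagonal and $1/2$ off it.
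\end{defn}

\section{Complexity bounds}\label{sec:bounds}
We begin with the only properties of the GOE that will be used.

\begin{lemma}\label{lem:moments}
Let $U$ follow the GOE and let $V\in\Sym^n$ with $\norm{V}=1$. Write $U=sV+W$, where $s\triangleq\inner{U,V}$. Then $(s,W)$, $(-s,W)$ and $(s,-W)$ have the same law, and
\begin{align*}
\E{s^2}=1,\qquad \E{s^2\big(\norm{W}^2+\tfrac14s^2\big)}=d-\tfrac14,\qquad \E{\norm{U}^4}=d(d+2).
\end{align*}
\end{lemma}
\emph{Proof:} The variables $[U]_{ii}$ and $\sqrt2\,[U]_{ij}$, $i<j$, are orthonormal coordinates of $U$, and they are independent and standard normal. The same therefore holds in any orthonormal basis, in particular in one that begins with $V$. This gives the symmetries. The three moments are $1$, $(d-1)+\frac34$ and $3d+d(d-1)$.\qed

\begin{assum}\label{assu:f}
The function $f:\Sym^n\to\R$ is convex, and there is $L>0$ such that $|f(X)-f(Y)|\le L\norm{X-Y}$ for all $X,Y\in\Sym^n$.
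\end{assum}

\begin{remark}\upshape
In \cite{maass}, $L$ is denoted by $L_0(f)$ and the hypothesis is written on $\Q^n$. However, the query point $X+\mu U$ ranges over all of $\Sym^n$, and the proofs of Lemma 2 and Theorem 3 in that paper use convexity and the Lipschitz bound there. Assumption \ref{assu:f} only makes this explicit. Hypotheses on $\Q^n$ alone cannot suffice: if $\Q^2=\{tI:0\le t\le1\}$, $f(tI)=t$ on $\Q^2$ and $f=1$ elsewhere, then the iterates started at $I$ almost surely never move.
\end{remark}

Let $X^*\in\Q^n$ and $f^*\triangleq f(X^*)$. The case of interest is that $X^*$ solves \eqref{eq:problem}, but the proof does not require it. Put $\phi_k\triangleq\E{f(X_k)}$ and $S_N\triangleq\sum_{k=0}^Nh_k$.

\begin{theo}\label{theo:main}
Under Assumption \ref{assu:f}, the iterates \eqref{eq:iterates} satisfy, for every $N\ge0$,
\begin{align}\label{eq:main}
\frac1{S_N}\sum_{k=0}^Nh_k(\phi_k-f^*)\le\mu L\sqrt{d-\tfrac14}
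+\frac1{S_N}\Big(\tfrac12\norm{X_0-X^*}^2+\tfrac12d(d+2)L^2\sum_{k=0}^Nh_k^2\Big).
\end{align}
\end{theo}
\emph{Proof:} Given in Appendix \ref{app:proof}.\qed

\medskip
Since
\begin{align*}
d-\tfrac14<\tfrac{n^2+n}{2}\qquad\text{and}\qquad \tfrac12d(d+2)=\tfrac18(n^4+2n^3+5n^2+4n),
\end{align*}
inequality \eqref{eq:main} contains \cite[Theorem 1]{maass}. The iteration count of \cite[Corollary 1]{maass} follows with the same parameters.

\begin{coro}\label{coro:complexity}
Let $\epsilon,\bar r>0$ with $\norm{X_0-X^*}\le\bar r$. Under Assumption \ref{assu:f}, the choice
\begin{align*}
\mu\le\frac{\epsilon}{2L\sqrt d},\qquad
h_k=\frac{\bar r}{L\sqrt{d(d+2)(N+1)}},\qquad
N\ge\frac{4d(d+2)L^2\bar r^2}{\epsilon^2}
\end{align*}
gives $\mathbb{E}\{f(\hat X_N)\}-f^*\le\epsilon$.
\end{coro}
\emph{Proof:} We have $\mathbb{E}\{f(\hat X_N)\}\le\phi_k$ for each $k\le N$, and the right-hand side of \eqref{eq:main} is at most $\epsilon/2+L\bar r\sqrt{d(d+2)/(N+1)}\le\epsilon$.\qed

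\medskip
The difference between our proof and those of \cite{nesspo,maass} lies in the lower bound on the mean of $\inner{\Or_\mu(X,U),X-X^*}$. The earlier proofs introduce $f_\mu(X)\triangleq\E{f(X+\mu U)}$ and need the following steps.
\begin{enumerate}[(a)]
\item A change of variables and a differentiation under the integral sign show that $f_\mu$ is differentiable.
\item The form of the Gaussian density gives $\nabla f_\mu(X)=\E{\Or_\mu(X,U)}$.
\item The function $f_\mu$ is convex, so it obeys the gradient inequality.
\item The estimates $f\le f_\mu\le f+\mu L\sqrt d$ lead back to $f$.
\end{enumerate}
Here (a)--(c) are replaced by the secant bound \eqref{eq:intercept}, which involves three values of a function of one variable and no integral or limit. What remains of (d) is one use of midpoint convexity and one of the Cauchy--Schwarz inequality. The matrix moment formulas quoted in \cite{maass} are also unnecessary, since by Lemma \ref{lem:moments} the matrix structure enters only through the dimension $d$.

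\section{Application to other search directions}\label{sec:application}
This section is not needed for Theorem \ref{theo:main}.

\subsection{Block diagonal directions}
For MPC tuning, \cite[Section 4.3]{maass} uses block diagonal directions with GOE blocks of sizes $4$, $4$ and $3$. With independent blocks, such a direction is a standard Gaussian vector in a subspace of $\Sym^{11}$ of dimension $26$. Our proof uses only Euclidean structure, so it can be read inside that subspace. If the subspace contains the admissible set, then \eqref{eq:main} holds for convex Lipschitz costs with $d=26$.

\subsection{Rotation-invariant directions}
\begin{coro}\label{coro:rotation}
Let Assumption \ref{assu:f} hold. Suppose that the $U_k$ are independent copies of a random matrix $U$ whose law is invariant under all linear isometries of $\Sym^n$, with $\mathbb{E}\{\norm{U}^2\}=d$ and $m_4\triangleq\mathbb{E}\{\norm{U}^4\}<\infty$. Then \eqref{eq:main} holds with $m_4/d$ in place of $d-\frac14$ and $m_4$ in place of $d(d+2)$.
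\end{coro}
\emph{Proof:} The appendices use the law of $U$ only through Lemma \ref{lem:moments}. Its symmetries follow from the invariance. Also by invariance, $\mathbb{E}\{s^2\}$ and $\mathbb{E}\{s^2\norm{U}^2\}$ do not depend on $V$, and summing over an orthonormal basis shows that they equal $1$ and $m_4/d$. Finally, $\norm{W}^2+\frac14s^2\le\norm{U}^2$.\qed

\medskip
The uniform law on the sphere of radius $\sqrt d$ has $m_4=d^2$. It thus has the familiar bias term $\mu L\sqrt d$, obtained here without Stokes' theorem.

\section{Conclusion}\label{sec:conclusion}
The convex complexity bound for ZO-RMS follows from one secant inequality and the usual distance recursion. The law of the search direction enters only through two sign symmetries and three moments, and neither the cost nor any approximation of it is differentiated.

\appendix

\section{Technical results}\label{app:technical}
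The first part of the next lemma is deterministic, and the second is its average.

\begin{lemma}\label{lem:secant}
Let Assumption \ref{assu:f} hold and let $X,Y\in\Sym^n$. Write $X-Y=rV$ with $r\ge0$ and $\norm{V}=1$, where $V$ is any unit matrix if $X=Y$.
\begin{enumerate}[(I)]
\item For every $U=sV+W$ with $s\in\R$, $W\in\Sym^n$ and $\inner{W,V}=0$,
\begin{multline}\label{eq:pointwise}
\inner{\Or_\mu(X,U),X-Y}\ge\frac{rs}{\mu}\big[f(X+\mu W)-f(X)\big]\\
+s^2\big[f(X+\mu W)-f(Y)\big]-\mu Ls^2\sqrt{\norm{W}^2+\tfrac14s^2}.
\end{multline}
\item If $U$ follows the GOE, then
\begin{align}\label{eq:mean}
\E{\inner{\Or_\mu(X,U),X-Y}}\ge f(X)-f(Y)-\mu L\sqrt{d-\tfrac14}.
\end{align}
\end{enumerate}
\end{lemma}
\emph{Proof:}
\begin{enumerate}[(I)]
\item Both sides vanish when $s=0$, so let $s\ne0$. The function
\begin{align*}
q(t)\triangleq f(Y+\mu W+tV)-f(Y),\qquad t\in\R,
\end{align*}
is convex, and $q(t)\le L(\mu^2\norm{W}^2+t^2)^{1/2}$. Let $\alpha+\beta t$ be its secant through the nodes $a\triangleq r$ and $b\triangleq r+\mu s$, which correspond to the points $X+\mu W$ and $X+\mu U$. We claim that
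\begin{align}\label{eq:intercept}
\alpha\le\mu L\sqrt{\norm{W}^2+\tfrac14s^2}.
\end{align}
Outside the open interval between its nodes, a secant lies below the convex function. Hence $ab\ge0$ gives $\alpha\le q(0)\le\mu L\norm{W}$. If $ab<0$, write $0=\lambda a+(1-\lambda)b$ with $0<\lambda<1$. By concavity of the square root,
\begin{align*}
\alpha=\lambda q(a)+(1-\lambda)q(b)\le L\sqrt{\mu^2\norm{W}^2+\lambda a^2+(1-\lambda)b^2},
\end{align*}
and $\lambda a^2+(1-\lambda)b^2=-ab\le\frac14(b-a)^2=\frac14\mu^2s^2$. This proves \eqref{eq:intercept}.

Since $\inner{U,X-Y}=rs$ and $f(X+\mu U)=f(X+\mu W)+\beta\mu s$, we have
\begin{align*}
\inner{\Or_\mu(X,U),X-Y}=\frac{rs}{\mu}\big[f(X+\mu W)-f(X)\big]+s^2\beta r.
\end{align*}
Substituting $\beta r=q(a)-\alpha=f(X+\mu W)-f(Y)-\alpha$ and using \eqref{eq:intercept} gives \eqref{eq:pointwise}.

\item The three terms on the right of \eqref{eq:pointwise} are $O(1+\norm{U}^3)$, hence integrable. We average them using Lemma \ref{lem:moments}. The first is odd in $s$, so its mean is zero. In the second, pair $W$ with $-W$. Since $f(X+\mu W)+f(X-\mu W)\ge2f(X)$ and $\mathbb{E}\{s^2\}=1$, its mean is at least $f(X)-f(Y)$. For the third, the Cauchy--Schwarz inequality gives
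\begin{align*}
\E{s^2\sqrt{\norm{W}^2+\tfrac14s^2}}\le\sqrt{\E{s^2}\,\E{s^2\big(\norm{W}^2+\tfrac14s^2\big)}}=\sqrt{d-\tfrac14}.
\end{align*}
Together these estimates give \eqref{eq:mean}.\qed
\end{enumerate}

\section{Proof of Theorem \ref{theo:main}}\label{app:proof}
Let $r_k\triangleq\norm{X_k-X^*}$. The Lipschitz bound gives $\norm{\Or_\mu(X,U)}\le L\norm{U}^2$, and projecting onto $\Q^n$ does not increase the distance to $X^*\in\Q^n$. Hence $r_{k+1}\le r_k+h_kL\norm{U_k}^2$, so every $r_k$ is square integrable, and
\begin{align*}
r_{k+1}^2\le r_k^2-2h_k\inner{\Or_\mu(X_k,U_k),X_k-X^*}+h_k^2L^2\norm{U_k}^4.
\end{align*}
As $U_k$ is independent of $X_k$, we may condition on $X_k$ and apply \eqref{eq:mean} with $X=X_k$ and $Y=X^*$. With the fourth moment from Lemma \ref{lem:moments}, this yields
\begin{align*}
2h_k\Big(\phi_k-f^*-\mu L\sqrt{d-\tfrac14}\Big)\le\E{r_k^2}-\E{r_{k+1}^2}+d(d+2)L^2h_k^2.
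\end{align*}
Summing over $k=0,\dots,N$, discarding $-\mathbb{E}\{r_{N+1}^2\}$ and dividing by $2S_N$ gives \eqref{eq:main}.\qed

\end{document}
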